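\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ccod}{\mathcal{C}_{\mathrm{cod}}(\Net,f)}
\newcommand{\Ctree}{\mathcal{C}_{\mathrm{tree}}(\Net,f)}
\newcommand{\mincut}{\textup{min-cut}(\Net,f)}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dem}{dem}

\title{Network Coding for Computing in Undirected Networks:\\
An Approximate Max-Flow Min-Cut Theorem for Aggregation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-error network computing problem is studied in which the links are undirected and may be used interactively. There are one or more sessions, running at a common rate, and each has its own sources, target function, and receivers. We consider \emph{aggregation functions}, a class that contains the identity, all vector-linear functions, the arithmetic sum, the histogram, the maximum, and set union. For these functions we show that the min-cut bound is achievable within a factor $O(\log 2\Lambda)$, where $\Lambda$ is at most the total number of bits in the function values. Given $\Lambda$, the factor does not depend on the network or on the number of sources and receivers, and it is attained by time-sharing among trees. Earlier methods lose either a factor of order $\Lambda$ or the logarithm of the number of terminals. We also show that the order $\log\Lambda$ is best possible, even with arbitrary codes, one receiver, and a binary linear function. One consequence is that for $m$ multicast sessions of a common rate in an undirected network, coding gains at most a factor $O(\log 2m)$ over routing, whatever the group sizes.
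\end{abstract}

\section{Introduction}

In network computing, a receiver wants a function of messages held elsewhere in a network, and the aim is to evaluate it as often as the link capacities allow \cite{GK}. A basic question is how well this rate is predicted by the cuts of the network.

Appuswamy, Franceschetti, Karamchandani, and Zeger \cite{AFKZ} defined a min-cut for computing in directed acyclic networks, modeled on the sparsest cut of multicommodity flow. For $\lambda$-bounded functions they achieved a fraction of order $1/\lambda$ of it, provided every non-receiver node is a source. For the arithmetic sum of $s$ bits they exhibited a gap of $(\log s)^{1-\epsilon}$. Their upper bound needs a restriction on the function or the network. It was corrected in \cite{HTYG} and strengthened in \cite{GYYL}.

For multicommodity flow, cuts are most accurate in undirected graphs, where the gap for $m$ commodities is $O(\log m)$ \cite{LR,LLR,AR}. Computing in undirected networks was studied by Kowshik and Kumar \cite{KK}, who treated sum-threshold functions on trees and complete graphs. Shah, Dey, and Manjunath \cite{SDM} studied packings of computation trees. Closest to the present work, Kannan and Viswanath \cite{KV} compared such packings with cuts for several sessions, by relating the problem to Steiner cuts (see \cite{KPRT}).

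Two general guarantees follow from known methods. Steiner tree packing is within a factor two of the connectivity \cite{LLL}. It provisions every link for a whole function value, and so loses a factor proportional to the length of the output. Tree embeddings \cite{FRT,Racke,EGK} lose the logarithm of the number of terminals. The same logarithm appears in network design with submodular or subadditive costs \cite{HST,GIRS}. A factor logarithmic in the largest requirement is known when the requirement of a set is the maximum over its members \cite{GB}.

Unrestricted coding must be taken into account, since it can beat routing in undirected networks. Braverman and He \cite{BH} found a gain of $\Omega(\log m)$ for $m$ multicast sessions, and gave an upper bound logarithmic in the size of the graph. Gains for unicast sessions were found more recently \cite{ZLL}, and their worst case is $\Theta(\log m)$ \cite{Theta}.

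We show that for aggregation functions the worst-case gap to the min-cut is governed by the \emph{logarithm of the output length}. The results are summarized in Section~\ref{sec:contrib}, after the definitions.

\subsection{Network model and definitions}

Logarithms are to base two. A \emph{network} $\Net$ consists of a connected undirected graph $G=(V,E)$ with capacities $c_e>0$, and $m\ge1$ \emph{sessions}. Session $j$ has a nonempty finite set $S_j$ of \emph{sources} and a nonempty set $D_j\subseteq V$ of \emph{receivers}. Each source is located at a node and has a finite alphabet. Several sources may share a node, but the sets $S_j$ are disjoint. Nodes that hold a source or are receivers are called \emph{terminals}.

Session $j$ has a \emph{target function} $f_j$, which has one argument for each source in $S_j$ and depends on all of them. We write $f=(f_1,\dots,f_m)$.

\begin{definition}
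In a \emph{$(k,n)$ code}, every source generates $k$ symbols, and the nodes follow a fixed finite schedule of transmissions. In each transmission a node sends a bit string of prescribed length over an incident edge. The string may be any function of the node's messages and of what it has received. Edge $e$ carries at most $nc_e$ bits in its two directions together. For all messages, each receiver in $D_j$ must obtain the $k$ componentwise values of $f_j$. The \emph{computing capacity} $\Ccod$ is the supremum of $k/n$ over all such codes.
\end{definition}

\begin{definition}[\cite{AFKZ}]
Two assignments $a,a'$ to the sources in $I\subseteq S_j$ are \emph{equivalent} if $f_j(a,y)=f_j(a',y)$ for every assignment $y$ to $S_j\setminus I$. The \emph{footprint size} $R_j(I)$ is the number of equivalence classes.
\end{definition}

Thus $R_j(\emptyset)=1$, each singleton has footprint size at least two, and $R_j(S_j)$ is the number of values of $f_j$. For disjoint $I$ and $I'$, the classes on $I$ and $I'$ determine the class on $I\cup I'$, as one sees by changing one part at a time. In particular,
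\begin{equation}\label{eq:submult}
R_j(I\cup I')\le R_j(I)\,R_j(I').
\end{equation}

For $U\subseteq V$, let $\capa(U)$ be the total capacity of the edges with exactly one end in $U$. Let $I_j(U)$ be the set of sources of session $j$ located in $U$.

\begin{definition}
The \emph{demand} of $U$ and the \emph{min-cut} are
$$
\dem(U)=\sum_{j:\,D_j\not\subseteq U}\log R_j(I_j(U)),
\qquad
\mincut=\min_{U:\,\dem(U)>0}\frac{\capa(U)}{\dem(U)} .
$$
\end{definition}

We assume that some set has positive demand, since otherwise no communication is needed.

Fix a receiver $\rho_j\in D_j$ for each session and call it a \emph{root}. An \emph{embedded tree} is a tree whose nodes are placed at nodes of $G$, with repetitions allowed. Each terminal is assigned to one tree node placed at that terminal. Each link of the tree is routed along a path of $G$ joining the places of its ends. For a link $a$, let $X_j(a)$ be the set of terminals that $a$ separates from $\rho_j$.

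To compute $f_j$ on an embedded tree, each link $a$ sends toward $\rho_j$ the equivalence class of the messages in $I_j(X_j(a))$. The root then knows the function value, and returns it over those links for which $X_j(a)$ meets $D_j$.

\begin{definition}
A \emph{tree code} divides the $k$ computations among finitely many embedded trees, and sends each block of $k'$ classes, out of $R$ possible ones, in $\lceil k'\log R\rceil$ bits. The supremum of the rates of tree codes is $\Ctree$.
\end{definition}

\subsection{Classes of target functions}

\begin{definition}\label{def:agg}
A target function $f_j$ is an \emph{aggregation function} if for every $I\subseteq S_j$ there is an assignment $y$ to $S_j\setminus I$ such that $f_j(\cdot,y)$ takes $R_j(I)$ distinct values.
\end{definition}

\begin{example}
Let $f_j(x)=\varphi_1(x_1)+\dots+\varphi_s(x_s)$ in a commutative monoid. Suppose that the monoid is a group, or that every $\varphi_i$ takes the value zero. Assignments with equal partial sums are equivalent. Distinct partial sums are told apart by any $y$ in the first case, and by a $y$ of sum zero in the second. Hence $f_j$ is an aggregation function.

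This covers the identity, arithmetic sum, mod $r$ sum, histogram, linear, and maximum functions, which are all the functions tabulated in \cite{AFKZ}. It also covers vector-linear functions, weighted integer sums, set union, and the list of the $r$ largest inputs.
\end{example}

If $I\subseteq I'$, then $f_j(\cdot,y)$ takes at most $R_j(I')$ values for every assignment $y$ to $S_j\setminus I$. So aggregation functions satisfy
\begin{equation}\label{eq:mono}
R_j(I)\le R_j(I')\qquad\text{whenever } I\subseteq I'.
\end{equation}

\begin{definition}
Let $b=\min_j\min_{\sigma\in S_j}\log R_j(\{\sigma\})$. The \emph{spread} of $f$ is
$$
\Lambda=\frac1b\sum_{j=1}^m\log R_j(S_j).
$$
\end{definition}

Since $b\ge1$, the spread is at most the total number of output bits. For aggregation functions, $\Lambda\ge m$. Unequal rates with rational ratios are modeled by replacing each $f_j$ with several parallel copies of itself. This preserves Definition~\ref{def:agg}, but it changes $\Lambda$.

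\subsection{Contributions}\label{sec:contrib}

Our main result is that there is an absolute constant $K$ such that, for every undirected network and all aggregation functions,
$$
\frac{\mincut}{K\log2\Lambda}\ \le\ \Ctree\ \le\ \Ccod\ \le\ \mincut .
$$
Section~\ref{sec:upper} records the upper bound, which is a standard counting argument (Theorem~\ref{th:upper}). Section~\ref{sec:lower} gives the lower bound (Theorem~\ref{th:main}). Section~\ref{sec:tight} applies it to $\lambda$-bounded, linear, and symmetric aggregation functions, and to multicast. Section~\ref{sec:example} gives networks on which every code loses a factor of order $\log\Lambda$ (Theorem~\ref{th:example}). Conclusions are in Section~\ref{sec:concl}, and the central lemma is proved in the Appendix.

\section{Min-cut upper bound on computing capacity}\label{sec:upper}

\begin{theorem}\label{th:upper}
If $\Net$ is a network whose target functions are aggregation functions, then
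$$\Ccod\le\mincut.$$
\end{theorem}

\begin{proof}
Take a $(k,n)$ code and a set $U$. In all $k$ components, fix the sources outside $U$ to the assignments that Definition~\ref{def:agg} provides for the sets $I_j(U)$. As the messages inside $U$ vary, the outputs of the receivers outside $U$ take $2^{k\dem(U)}$ joint values. These outputs are determined by the bits that leave $U$. Hence $k\dem(U)\le n\capa(U)$.
\end{proof}

\section{Lower bound on the computing capacity}\label{sec:lower}

\begin{theorem}\label{th:main}
There is an absolute constant $K$ such that, if $\Net$ is a network whose target functions are aggregation functions with spread $\Lambda$, then
$$
\Ctree\ge\frac{\mincut}{K\log 2\Lambda}.
$$
\end{theorem}

The rest of this section proves the theorem. Both sides scale with the capacities, so assume that $\mincut=2/b$. For $U\subseteq V$ define
$$
g_j(U)=\frac1b
\begin{cases}
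\log R_j(S_j)&\text{if $U$ meets $D_j$,}\\
\log R_j(I_j(U))&\text{otherwise,}
\end{cases}
\qquad g=\sum_j g_j .
$$
These functions depend only on the terminals in $U$, and they are monotone by \eqref{eq:mono}. If $U$ contains a terminal, then $1\le g(U)\le\Lambda$.

A session with $\rho_j\notin U$ contributes $\log R_j(I_j(U))$ to $\dem(U)$. If in addition $U$ meets $D_j$, it contributes $\log R_j(I_j(V\setminus U))$ to $\dem(V\setminus U)$. By \eqref{eq:submult} and our normalization,
\begin{equation}\label{eq:cut}
\sum_{j:\,\rho_j\notin U}g_j(U)\le\frac{\dem(U)+\dem(V\setminus U)}{b}\le\capa(U).
\end{equation}

Give the edges arbitrary lengths $\ell_e>0$, and let $d$ denote shortest-path distance. The \emph{cost} of an embedded tree is
$$
\sum_{a} d(a)\sum_j g_j(X_j(a)),
$$
where $d(a)$ is the distance between the places of the ends of link $a$. We will find a tree of cost $O(\log2\Lambda)\sum_e c_e\ell_e$ and then apply duality.

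Regard $G$ as a metric space $\X$ in which edge $e$ is a segment of length $\ell_e$. We refer to the points of $V$ as vertices, and write $B(x,r)$ for an open ball. For $z$ interior to edge $e$, put $c(z)=c_e$. For a finite set $Z$ of such points, put $c(Z)=\sum_{z\in Z}c(z)$. Let $\mu$ be the measure with density $c$, so that $\mu(\X)=\sum_ec_e\ell_e$.

If $h$ is continuous and piecewise linear with nonzero slopes, and $\phi\ge0$, then a change of variables on each linear piece gives
\begin{equation}\label{eq:coarea}
\int\sum_{z:\,h(z)=r}c(z)\phi(z)\,dr=\int\phi\,|h'|\,d\mu .
\end{equation}
Distances to sets of vertices are such functions, with $|h'|=1$. Only finitely many level sets of $h$ contain a vertex, and we always choose levels that do not.

A \emph{region} is an open subset of $\X$ whose boundary is finite and contains no vertex. For $U\subseteq\X$ write $g(U)=g(U\cap V)$. An edge with exactly one end in a region contains one of its boundary points. So \eqref{eq:cut} gives
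\begin{equation}\label{eq:region}
c(\partial U)\ge g(U)\qquad\text{for every region $U$ that contains no root.}
\end{equation}

Let $\Omega$ be a region and $Q\subseteq V$ a nonempty set of \emph{ports}. A \emph{delivery} from $\Omega$ to $Q$ is a forest with nodes placed at vertices, with one tree hanging from each port. Each terminal in $\Omega$ is assigned to one node placed at that terminal, and is said to be delivered to the port of its tree. The \emph{load} of a link is the value of $g$ on the terminals below it. The cost of the delivery is the sum over links of length times load.

\begin{lemma}\label{lem:delivery}
There are absolute constants $K_1,K_2$ with the following property. Let $\Omega$ be a region, $Q$ a set of ports, $\delta=d(\cdot,Q)$, and $t\ge1/2$. Call the terminals in $\Omega\setminus Q$ \emph{active}. Suppose that for every active $x$ the ball $N(x)=B(x,\delta(x)/4)$ satisfies
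\begin{enumerate}
\item[(i)] $N(x)$ contains no root;
\item[(ii)] $g(\Omega\cap N(x))\le t$.
\end{enumerate}
Let $\beta$ be the sum of $c(z)\delta(z)$ over the points $z\in\partial\Omega$ that lie in at least one of these balls. Then there is a delivery from $\Omega$ to $Q$ of cost at most
$$
K_1\,\mu(\Omega)\log 2t+K_2\,\beta
$$
in which every terminal $x$ is delivered to a port within distance $2\delta(x)$ of $x$.
\end{lemma}

The proof is in the Appendix. With a single root $\rho$, the choice $\Omega=\X$, $Q=\{\rho\}$, $t=\Lambda$ already gives the tree we want. With several roots, we first apply the random decomposition of \cite{CKR,FRT}, using only the roots as centers. The two logarithmic losses add, because $\beta$ is not multiplied by $\log 2t$ in Lemma~\ref{lem:delivery}.

\begin{lemma}\label{lem:tree}
For all positive lengths there is an embedded tree of cost at most $K_3\,\mu(\X)\log2\Lambda$, where $K_3$ is an absolute constant.
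\end{lemma}

\begin{proof}
Choose integers $i_0<i_1$ such that $2^{i_0+1}\le\min_e\ell_e$ and $2^{i_1}$ exceeds the diameter of $\X$. Order the distinct roots uniformly at random. Independently, take $\theta$ uniform in $[0,1)$, and put $r_i=2^{i+\theta}$ for $i_0\le i\le i_1$.

The \emph{$i$-th label} of a point $z$ is the first root at distance less than $r_i$ from $z$. It is undefined if there is no such root. Let $Z_i$ be the set of points at which the $i$-th label is not locally constant, with ``undefined'' counted as a value. This set is finite, and almost surely it contains no vertex. Put
$$\Gamma=\sum_i r_i\,c(Z_i).$$

If $z\in Z_i$, then the first root at distance at most $r_i$ from $z$ is at distance exactly $r_i$. Let $n_\rho(z)$ be the number of roots at distance at most $d(z,\rho)$ from $z$. The root $\rho$ comes first among these with probability $1/n_\rho(z)$. Also, $r_i$ has density $1/(r\ln2)$ on $[2^i,2^{i+1})$. By \eqref{eq:coarea},
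$$
\mathbb{E}\,\Gamma\le\frac1{\ln2}\sum_\rho\int\frac{d\mu(z)}{n_\rho(z)}\le\frac{1+\ln m}{\ln 2}\,\mu(\X).
$$
Fix an outcome for which $\Gamma$ obeys this bound and no $Z_i$ contains a vertex.

The \emph{address} of a point is the sequence of its defined labels, from index $i_1$ downward. Form a tree whose nodes are the nonempty prefixes of the addresses of vertices. Each prefix is placed at its last label and joined to the prefix one shorter. The $i_1$-th label is constant, so this is a single tree.

Consider a prefix with last index $i<i_1$, and let $U$ be the set of vertices whose addresses begin with it. The link to its parent has length at most $r_i+r_{i+1}=3r_i$. Every terminal will be attached at or below the node of its own address. So \eqref{eq:cut}, applied to $U$ and to $V\setminus U$, bounds the cost of this link by $6r_i\capa(U)$. For fixed $i$, an edge leaves at most two such sets $U$, and if it leaves one, it contains a point of $Z_{i'}$ for some $i'\ge i$. These links therefore cost at most
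$$
\sum_i12r_i\sum_{i'\ge i}c(Z_{i'})\le24\,\Gamma .
$$

For each address of a vertex, let $\Omega$ be the interior of the set of points with that address. Let $i$ be its last index, and let its last label be the only port. Then $\Omega$ is a region, and $\partial\Omega\subseteq\bigcup_{i'\ge i-1}Z_{i'}$. If $i=i_0$, the only vertex in $\Omega$ is the port itself. This case covers all the roots. If $i>i_0$, every $x\in\Omega$ is within $r_i$ of the port and at least $r_i/2$ from every root, so (i) holds. Condition (ii) holds with $t=\Lambda$.

Apply Lemma~\ref{lem:delivery} to each $\Omega$, and hang the resulting tree from the node of its address. No root lies below a link of these trees, so their costs as deliveries equal their contributions to the cost of the embedded tree. The regions are disjoint, and a point that is not a vertex bounds at most two of them. A boundary point in $Z_{i'}$ with $i'\ge i-1$ is within $r_i\le2r_{i'}$ of the port. Hence the terms $\beta$ sum to at most $4\Gamma$. The total cost is at most
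$$
K_1\mu(\X)\log2\Lambda+(24+4K_2)\Gamma,
$$
and the lemma follows because $m\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For an embedded tree $T$, let $L_T\in\mathbb{R}^E$ list the number of bits that each edge carries per computation of all the sessions, ignoring rounding. Session $j$ sends at most $b\,g_j(X_j(a))$ bits in each direction of link $a$. Put $\alpha=2bK_3\log2\Lambda$. By Lemma~\ref{lem:tree}, with links routed on shortest paths, for every positive $\ell$ some $T$ satisfies $\langle\ell,L_T\rangle\le\alpha\langle\ell,c\rangle$.

Let $\alpha'>\alpha$, and suppose that the convex hull of the vectors $L_T$ misses the set $\{y: y_e<\alpha'c_e\text{ for all }e\}$. A separating hyperplane gives a nonzero $\ell\ge0$ with $\langle\ell,L_T\rangle\ge\alpha'\langle\ell,c\rangle$ for all $T$. Adding a small positive constant to every $\ell_e$ then contradicts the previous paragraph.

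So some finite convex combination of the $L_T$ is below $\alpha'c$. Dividing $k$ computations among these trees in the same proportions uses at most $k\alpha'c_e+O(1)$ bits on edge $e$, as $k\to\infty$. Hence
$$
\Ctree\ge\frac1\alpha=\frac{\mincut}{4K_3\log2\Lambda}. \qedhere
$$
\end{proof}

\begin{remark}\label{rem:general}
Definition~\ref{def:agg} entered this section only through \eqref{eq:mono}. The numbers $R_j^*(I)=\max_{I'\subseteq I}R_j(I')$ always satisfy \eqref{eq:submult} and \eqref{eq:mono}. So Theorem~\ref{th:main} holds for arbitrary target functions if the min-cut and the spread are computed from $R^*_j$. No matching upper bound is claimed in that generality.
\end{remark}

\section{On the tightness of the min-cut upper bound}\label{sec:tight}

We now evaluate the spread for several classes of functions. The constant $K$ is that of Theorem~\ref{th:main}.

A function over an alphabet $\mathcal{A}$ is \emph{$\lambda$-bounded} if all its footprint sizes are at most $|\mathcal{A}|^\lambda$. Let $\hat R$ be its least footprint size on a nonempty set. In directed acyclic networks where every non-receiver node is a source, \cite[Theorem 4.5]{AFKZ} achieves the min-cut within a factor $\lambda/\log_{|\mathcal{A}|}\hat R$. This ratio is an upper bound on $\Lambda$, which gives the following.

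\begin{corollary}
If $\Net$ is an undirected network with one session, and $f$ is a $\lambda$-bounded aggregation function, then
$$
\Ctree\ge\frac{\mincut}{K\log\bigl(2\lambda/\log_{|\mathcal{A}|}\hat R\bigr)} .
$$
\end{corollary}

\begin{corollary}\label{cor:linear}
If $\Net$ is an undirected network whose source alphabets are one finite field, and whose target functions are linear maps of total rank $l$, then
$$
\Ctree\ge\frac{\mincut}{K\log 2l}.
$$
\end{corollary}

\begin{proof}
Over a field of order $q$, a single source has footprint size $q$, and a map of rank $l_j$ has $q^{l_j}$ values. Hence $\Lambda=l$.
\end{proof}

\begin{corollary}
If $\Net$ is an undirected network with one session, and $f$ is a symmetric aggregation function of $s$ arguments over an alphabet of size $q$, then
$$
\Ctree\ge\frac{\mincut}{K\log\bigl(2(q-1)\log(s+1)\bigr)} .
$$
\end{corollary}

\begin{proof}
The histogram determines the value of $f$, and there are at most $(s+1)^{q-1}$ histograms.
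\end{proof}

A \emph{multicast session} has one binary source, the identity as target function, and any set of receivers.

\begin{corollary}
For $m$ multicast sessions of a common rate in an undirected network, routing achieves at least a fraction $1/(K\log2m)$ of the coding capacity.
\end{corollary}

\begin{proof}
Here $\Lambda=m$, and a tree code only copies and forwards bits. Apply Theorems~\ref{th:upper} and~\ref{th:main}.
\end{proof}

This matches the order of the coding gains found in \cite{BH,Theta}. Those gains separate routing from coding. In the next section we separate coding from the min-cut by the same order.

\section{An example network}\label{sec:example}

The graph is a variant of the diamond graphs of Imase and Waxman \cite{IW}. Fix $J\ge2$ and put $L=J^2$. Let $G_0$ be one edge of unit capacity. A \emph{$j$-chain} consists of $L$ copies of $G_j$ in series, and $G_{j+1}$ consists of two $j$-chains in parallel. The $L-1$ nodes at which consecutive copies in a $j$-chain meet have \emph{level} $j$.

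The network has graph $G_J$ and one session, whose only receiver is the right end of $G_J$. For $0\le j<J$, each node $v$ of level $j$ holds $2^j$ binary sources, which form a vector $x_v\in\mathbb{F}_2^{2^j}$. The target function is
$$
f(x)=\Bigl(\ \sum_{v\text{ of level }j}x_v\ \Bigr)_{0\le j<J}.
$$
It is linear over $\mathbb{F}_2$ and has rank $\Lambda=2^J-1$.

\begin{theorem}\label{th:example}
For this series-parallel network and linear target function,
$$
\Ccod\le\frac{6}{\log(\Lambda+1)}\cdot\mincut .
$$
\end{theorem}

\begin{proof}
The ends of $G_j$ are joined by $2^j$ edge-disjoint paths. A node of level $j$ is connected to the receiver by a series of copies of graphs $G_{j'}$ with $j'\ge j$. So if $U$ omits the receiver and its highest level is $j$, then $\capa(U)\ge2^j$, while $\dem(U)<2^{j+1}$. Thus $\mincut\ge1/2$.

Consider any $(k,n)$ code. If $U$ omits the receiver, then the bits exchanged across the cut of $U$ determine the sum of the messages in $U$ at each level. Indeed, suppose inputs $x$ and $x'$ produce the same bits on the cut. By induction along the schedule, so does the input equal to $x'$ on $U$ and to $x$ elsewhere. The receiver cannot distinguish this input from $x$, so the sums over $U$ agree.

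Let the source bits be independent and uniform. The \emph{position} of a node is its distance in hops from the left end. For $0\le p<L^J$, \emph{column} $p$ consists of the $2^J$ edges between positions $p$ and $p+1$. Let $Z_p$ be all the bits sent on these edges, so that $H(Z_p)\le2^Jn$.

Write $p$ in base $L$ with digits $p_{J-1},\dots,p_0$. Let $p(j)$ be obtained by setting the digits of index less than $j$ to zero, and put $B_j=(Z_{p(j)},\dots,Z_{p(J)})$.

Column $p$ meets $2^{J-j}$ of the $j$-chains, and each of them starts with column $p(j+1)$. For $0\le i<L$, let $Y_{j,i}$ list, for each of these chains, the sum of the messages at its first $i$ nodes of level $j$. In any one chain, the nodes with positions greater than $p(j+1)$ and at most $p$ form a set whose cut lies in columns $p(j+1)$ and $p$. This set contains exactly the first $p_j$ nodes of level $j$. Hence $Y_{j,p_j}$ is a function of $(Z_p,B_{j+1})$. The same argument with $p(j)$ in place of $p$ shows that it is a function of $(Z_{p(j)},B_{j+1})$. By the chain rule,
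\begin{equation}\label{eq:chain}
2^Jn\ \ge\ \sum_{j=0}^{J-1}I\bigl(Z_p;Z_{p(j)}\mid B_{j+1}\bigr)\ \ge\ \sum_{j=0}^{J-1}H\bigl(Y_{j,p_j}\mid B_{j+1}\bigr).
\end{equation}

Fix $j$ and the digits of $p$ with index above $j$. This fixes the chains and the columns in $B_{j+1}$. Together, $Y_{j,0},\dots,Y_{j,L-1}$ determine $(L-1)2^Jk$ independent source bits, while $H(B_{j+1})\le J2^Jn$. Therefore
$$
\frac1L\sum_{i=0}^{L-1}H(Y_{j,i}\mid B_{j+1})\ge\frac{2^J\bigl((L-1)k-Jn\bigr)}{L}.
$$
Averaging \eqref{eq:chain} over $p$ gives $n\ge J(1-1/L)k-n$. Since $L\ge4$, we get $k/n\le 3/J$. The theorem follows because $J=\log(\Lambda+1)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For aggregation functions of spread at most $\Lambda$ in undirected networks, the worst-case ratio of the min-cut to the computing capacity has order $\log2\Lambda$. Tree codes meet this guarantee on every network, for any number of sources and receivers. The worst case occurs already for a binary linear function with one receiver.

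Two cases remain open. The first is whether Theorem~\ref{th:main} holds with the original footprint sizes when they are not monotone, as for products in a noncommutative group. The second concerns receivers that want different functions of the same sources.

\section{Appendix}

We prove Lemma~\ref{lem:delivery}. The proof uses region growing \cite{LR,GVY} with a greedy choice of center, in the spirit of \cite{FRT}. It also uses the moat bound for connecting trees \cite{GW}, and a shortcutting step like that of \cite{KRY}.

A hierarchical decomposition pays at every distance scale, and the number of scales is not bounded in terms of $t$. We therefore recurse on the value of $g$. Each round at least halves $t$, and a spanning forest crosses all the scales over which $g$ changes little. Parts of large measure are not subdivided, since they can pay for their links directly.

\begin{proof}[Proof of Lemma~\ref{lem:delivery}]
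We use induction on $\lfloor\log2t\rfloor$. If $t<1$, then by (ii) there are no active terminals, and the delivery with no links suffices. Assume $t\ge1$.

Put $\varepsilon=1/100$ and $B_x(r)=B(x,r\delta(x))$. For a finite set $Z$ containing no vertex, put $\omega(Z)=\sum_{z\in Z}c(z)\delta(z)$. We use repeatedly that $\delta$ is $1$-Lipschitz. Constants in $O(\cdot)$ are absolute and do not depend on $K_1,K_2$.

We first construct disjoint regions $P\subseteq\Omega$, called \emph{pieces}, which contain all the active terminals. Each piece gets a number $t_P\in[1/2,t/2]$ and a nonempty set $Y_P$ of its terminals, called \emph{anchors}.

\medskip\noindent\emph{Step 1: The dense piece.}
Call an active $x$ \emph{dense} if $\mu(\Omega\cap B_x(\varepsilon))>t\delta(x)$. If there is no dense terminal, put $\Omega'=\Omega$ and go to Step 2.

Otherwise let $h(z)$ be the minimum of $d(z,x)/\delta(x)$ over dense $x$. Where $h<\varepsilon$ we have $\delta|h'|\le1+\varepsilon$. By \eqref{eq:coarea}, there is $r\in(0,\varepsilon)$ for which $Z_0=\Omega\cap\{h=r\}$ satisfies
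\begin{equation}\label{eq:Z0}
\omega(Z_0)\le2\mu(\Omega)/\varepsilon .
\end{equation}
Make $P_0=\Omega\cap\{h<r\}$ a piece, with $t_{P_0}=t/2$. The remainder $\Omega'=\Omega\cap\{h>r\}$ contains no dense terminal.

Scan the dense terminals in order of nonincreasing $\delta$. Make $y$ an anchor if $B_y(\varepsilon)$ is disjoint from the corresponding balls of the earlier anchors. By disjointness,
\begin{equation}\label{eq:denseanchors}
\sum_{y\in Y_{P_0}}t\,\delta(y)\le\mu(\Omega).
\end{equation}
A terminal $x\in P_0$ is within $\varepsilon\delta(x')$ of a dense $x'$. In turn, $x'$ is within $2\varepsilon\delta(y)$ of an anchor $y$ with $\delta(y)\ge\delta(x')$. So $d(x,y)\le3\varepsilon\delta(y)\le4\varepsilon\delta(x)$.

\medskip\noindent\emph{Step 2: The other pieces.}
Fix a constant $\eta\in(0,1)$ with $(4/\varepsilon)\,\eta\,(1+\ln(2/\eta))\le1/8$. While $\Omega'$ contains an active terminal, choose such a terminal $x$ that maximizes
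$$\tau=g\bigl(\Omega'\cap B_x(\varepsilon/2)\bigr).$$
By (ii), $1\le\tau\le t$. Let
$$
w(r)=\eta\,\delta(x)\tau^2/t+\mu(\Omega'\cap B_x(r)).
$$
Since $x$ is not dense, $w(\varepsilon)/w(\varepsilon/2)\le2t^2/(\eta\tau^2)$. By \eqref{eq:coarea}, $w'(r)=\delta(x)\,c(\Omega'\cap\partial B_x(r))$ for almost all $r$. Averaging $w'/w$ over $(\varepsilon/2,\varepsilon)$, we find $r$ in this interval with
\begin{equation}\label{eq:grow}
\delta(x)\,c(\Omega'\cap\partial B_x(r))\le\frac2\varepsilon\,w(r)\Bigl(\ln\frac2\eta+2\ln\frac t\tau\Bigr).
\end{equation}
Make $P=\Omega'\cap B_x(r)$ a piece, with the single anchor $x$ and with $t_P=\min\{\tau,t/2\}$. Put $Z_P=\Omega'\cap\partial B_x(r)$. Then remove the closure of $B_x(r)$ from $\Omega'$ and repeat.

On $Z_P$ we have $\delta\le2\delta(x)$. Also $\log(t/t_P)\ge\max\{1,\ln(t/\tau)\}$ and $2(\tau/t)\ln(t/\tau)\le1$. So \eqref{eq:grow} and the choice of $\eta$ give
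\begin{equation}\label{eq:ZP}
\omega(Z_P)\le O\bigl(\mu(P)\log(t/t_P)\bigr)+\delta(x)\tau/8 .
\end{equation}
Every terminal $y$ in this piece satisfies $d(y,x)\le\varepsilon\delta(x)\le2\varepsilon\delta(y)$. Thus, for pieces of both kinds,
\begin{equation}\label{eq:near}
d(y,Y_P)\le4\varepsilon\delta(y)\qquad\text{for all terminals } y\in P.
\end{equation}
The closure of each piece is covered by the balls $N(\cdot)$ of active terminals. So no piece contains a root or a port, and \eqref{eq:region} applies to all regions inside a piece.

\medskip\noindent\emph{Step 3: The total boundary.}
Define
\begin{align*}
W&=\mu(\Omega)\log2t-\sum_P\mu(P)\log2t_P\\
&=\Bigl(\mu(\Omega)-\sum_P\mu(P)\Bigr)\log2t+\sum_P\mu(P)\log(t/t_P).
\end{align*}
Every logarithm in the second line is at least one. Hence $W\ge\mu(\Omega)$ and $W\ge\sum_P\mu(P)\log(t/t_P)$.

For a piece $P$ from Step 2, with anchor $x$, we have $\delta\ge\delta(x)/2$ on $\partial P$. By \eqref{eq:region},
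\begin{equation}\label{eq:thinanchor}
\delta(x)\tau\le\delta(x)g(P)\le2\,\omega(\partial P).
\end{equation}
Each boundary point of a piece is counted in $\beta$, or lies in $Z_0$ or in some $Z_P$. It bounds at most two pieces. From \eqref{eq:Z0}, \eqref{eq:ZP}, and \eqref{eq:thinanchor},
$$
\sum_P\omega(\partial P)\le2\beta+O(W)+\frac12\sum_P\omega(\partial P).
$$
So for an absolute constant $K_4$,
\begin{equation}\label{eq:boundary}
\sum_P\omega(\partial P)\le4\beta+K_4W .
\end{equation}

\medskip\noindent\emph{Step 4: New ports and induction.}
Fix a piece $P$. For a terminal $x\in P$, let $r(x)$ be the least $r\ge0$ such that
$$g(\{z\in P: d(z,x)\le r\})>t/2,$$
with $r(x)=\infty$ if there is none. Start with $Q'=Y_P$ and scan the terminals of $P$ in order of nondecreasing $r(x)$. Add $x$ to $Q'$ if its distance from the current $Q'$ exceeds $4r(x)$. By the scanning order, every added port $q$ is at distance more than $4r(q)$ from all other members of the final $Q'$.

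Let $\delta'=d(\cdot,Q')$ and $N'(x)=B(x,\delta'(x)/4)$. For every terminal $x\in P$,
\begin{equation}\label{eq:deltaprime}
\delta'(x)\le\min\{4r(x),\,4\varepsilon\delta(x)\}.
\end{equation}
We check the hypotheses of the lemma for $(P,Q',t_P)$. Condition (i) holds because $N'(x)\subseteq N(x)$. The open ball $N'(x)$ has radius at most $r(x)$, so $g(P\cap N'(x))\le t/2$. If $P$ comes from Step 2, then $\delta'(x)\le2\varepsilon\delta(x)$, and so $N'(x)\subseteq B_x(\varepsilon/2)$. The maximality of $\tau$ at the time $P$ was created then gives $g(P\cap N'(x))\le\tau$. Thus (ii) holds with $t_P$.

For $z\in N'(x)$ we have $\delta'(z)\le5\varepsilon\delta(x)$ and $\delta(z)\ge(1-\varepsilon)\delta(x)$, so $\delta'(z)\le\delta(z)/8$. By induction there is a delivery from $P$ to $Q'$ of cost at most
\begin{equation}\label{eq:ind}
K_1\mu(P)\log2t_P+K_2\,\omega(\partial P)/8 .
\end{equation}
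It delivers each terminal $x$ to a port within $2\delta'(x)\le8\varepsilon\delta(x)$ of $x$.

\medskip\noindent\emph{Step 5: Connecting the new ports.}
Take the complete graph on $Q'$ weighted by $d$, identify the anchors, and choose a minimum spanning tree. This gives a forest $F_P$ on $Q'$ with one anchor in each tree. We claim that its total length $|F_P|$ satisfies
\begin{equation}\label{eq:forest}
t\,|F_P|\le8\mu(P)+4\,\omega(\partial P).
\end{equation}

For $u>0$, join the members of $Q'$ at distance at most $u$. Call a component \emph{free} if it contains no anchor. By Kruskal's algorithm, $|F_P|$ is the integral over $u$ of the number of free components. Call a free component \emph{heavy} if it contains a port $q$ with $r(q)<u/2$, and let $\kappa(u)$ be the number of heavy components.

An added port $q$ is a component by itself for $u\le4r(q)$. So a free component that is not heavy is a singleton $\{q\}$ with $u\le2r(q)$. The same singleton is heavy for $2r(q)<u\le4r(q)$. Hence
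$$|F_P|\le2\int_0^\infty\kappa(u)\,du .$$

For a heavy component $M$, let $U_M=\{z\in P:d(z,M)<u/2\}$. Except for finitely many $u$, these sets are regions. Their closures are disjoint, because distinct components are more than $u$ apart. By heaviness and \eqref{eq:region},
$$c(\partial U_M)\ge g(U_M)>t/2 .$$
A point $z\in\partial U_M$ lies in $P$ or in $\partial P$. In the first case $d(z,M)=u/2$, and therefore $\delta'(z)=u/2$. In the second case $d(z,q)\le u/2$ for some $q\in M$. Since $M$ is free, $u<d(q,Y_P)\le4\varepsilon\delta(q)$, and therefore $\delta(z)\ge u$. Summing over the heavy components,
$$
\frac t2\,\kappa(u)\le c\bigl(P\cap\{\delta'=u/2\}\bigr)+c\bigl(\partial P\cap\{\delta\ge u\}\bigr).
$$
By \eqref{eq:coarea}, the right side integrates to $2\mu(P)+\omega(\partial P)$. This proves \eqref{eq:forest}.

\medskip\noindent\emph{Step 6: Completing the delivery.}
Orient $F_P$ toward the anchors. By minimality, the link from an added port $q$ to its parent has length at most $d(q,Y_P)\le4\varepsilon\delta(q)$.

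Process the added ports from the leaves upward. If some remaining descendant of $q$ is at distance at least $\varepsilon\delta(q)$ from $q$, delete the link from $q$ to its parent and call $q$ \emph{promoted}. The trees left hanging from promoted ports are disjoint, and the one at $q$ has length at least $\varepsilon\delta(q)$. Hence
\begin{equation}\label{eq:promoted}
\sum_{q\text{ promoted}}\delta(q)\le|F_P|/\varepsilon .
\end{equation}
Join each anchor and each promoted port $y$ to a nearest port of $Q$, by a link of length $\delta(y)$. Take these links, the remaining links of the forests $F_P$, and the deliveries from Step 4. Assign each terminal in $\Omega\cap Q$ to its own port. The result is a delivery from $\Omega$ to $Q$.

Let $y$ be an anchor or a promoted port, and let $q$ be a remaining child of $y$ in $F_P$. Then $d(q,y)\le4\varepsilon\delta(q)$, and the remaining descendants of $q$ are within $\varepsilon\delta(q)$ of $q$. Since $\delta(q)\le\delta(y)/(1-4\varepsilon)$, all new ports below $y$ are within $6\varepsilon\delta(y)$ of $y$. So every terminal $x$ routed through $y$ satisfies
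$$
d(x,y)\le8\varepsilon\delta(x)+6\varepsilon\delta(y)\le14\varepsilon\delta(y)+8\varepsilon\,d(x,y).
$$
It follows that $d(x,y)<\delta(y)/4$. Hence $x$ is delivered to a port within $\frac54\delta(y)\le2\delta(x)$ of $x$, as required.

Moreover $x\in\Omega\cap N(y)$, and $y$ is active. By (ii) and monotonicity, every link added in Steps 5 and 6 has load at most $t$. The link leaving the anchor of a piece $P$ from Step 2 also has load at most $g(P)$. By \eqref{eq:forest}, \eqref{eq:promoted}, \eqref{eq:denseanchors}, and \eqref{eq:thinanchor}, the added links cost at most
$$
\Bigl(1+\frac1\varepsilon\Bigr)\sum_P\bigl(8\mu(P)+4\omega(\partial P)\bigr)+\mu(\Omega)+2\sum_P\omega(\partial P).
$$
By \eqref{eq:boundary} and $\mu(\Omega)\le W$, this is at most $K_0(W+\beta)$ for an absolute constant $K_0$.

Add the costs \eqref{eq:ind}, and use \eqref{eq:boundary} and the definition of $W$. The whole delivery costs at most
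$$
K_1\mu(\Omega)\log2t+\Bigl(K_0+\frac{K_2}{2}\Bigr)\beta+\Bigl(K_0+\frac{K_2K_4}{8}-K_1\Bigr)W .
$$
The induction closes with $K_2=2K_0$ and $K_1=K_0+K_2K_4/8$.
\end{proof}

\end{document}
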